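# On Strong Convergence of Derivative-Free Projection Methods for Odd Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abubakar, Aremu, Muhammad and Jaiyeola [European Journal of Pure and Applied Mathematics 19.2 (2026): 6828] studied an inertial Dai-Liao-type projection method in $\mathbb R^n$, built on the Ou-Li line search with mixing parameters $\lambda_k$ bounded away from zero. We determine how small these parameters may become if the iterates are to converge in norm in an infinite-dimensional Hilbert space. We treat unconstrained equations, nonincreasing $\lambda_k$, and all sufficient descent directions bounded by a multiple of the residual. Strong convergence holds for all odd Lipschitz monotone mappings and all such directions if and only if $\sum\lambda_k/k=\infty$. For odd cocoercive mappings the exact condition is $\sum\sqrt{\lambda_k}/k=\infty$. The counterexamples are compact linear operators. They use no inertia, and their specially constructed directions are eventually within any prescribed angle of the negative residual. We prove the corresponding criteria for general line search weights, and deduce that the unconstrained Dai-Liao-type method converges strongly for every odd Lipschitz monotone mapping.

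**2020 Mathematics Subject Classifications:** 47H05, 47J25, 65J15, 65K15

**Key Words and Phrases:** Derivative-free method, line search, monotone equations, strong convergence, counterexample

## 1. Introduction

We consider the equation

$$F(x)=0, \tag{1}$$

where $F$ maps a real Hilbert space $H$ into itself and is monotone:

$$\langle F(x)-F(y),x-y\rangle\ge 0\qquad \forall x,y\in H.$$

The mapping is *cocoercive* if the left side is at least $c\|F(x)-F(y)\|^2$ for some $c>0$, and *odd* if $F(-x)=-F(x)$. Every solvable affine equation becomes odd after a translation.

The projection method of Solodov and Svaiter [1] searches from a point $t_k$ along a direction $d_k$ for a trial point $w=t_k+\alpha d_k$. It then moves towards the hyperplane through $w$ with normal $F(w)$. The usual acceptance tests have the form

$$-\langle F(w),d_k\rangle\ge\gamma\,\theta_k(\|F(w)\|)\,\alpha\|d_k\|^2, \tag{2}$$

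with one of the following weights.

- Line Search A (**LSA**), used by Zhang and Zhou [2]: $\theta_k(r)=1$.
- Line Search B (**LSB**), used by Li and Li [3]: $\theta_k(r)=r$.
- The line search of Ou and Li [4] (**NLS**): $\theta_k(r)=\lambda_k+(1-\lambda_k)r$, with $\lambda_k\in[0,1]$.

Abubakar *et al.* [5] combined an inertial step and a Dai-Liao-type direction with a version of **NLS** in which $r$ is clipped to an interval $[\eta_1,\eta_2]\subset(0,\infty)$. Their analysis is set in $\mathbb R^n$ and uses $\lambda_k\ge\lambda_{\min}>0$. In finite dimensions all of these weights give convergence (see Lemma 4). The methods are intended for large-scale problems, so it is natural to ask which weights give norm convergence in infinite dimensions.

For general monotone operators, hybrid projection methods converge weakly [6]. Strong convergence can fail for the proximal point method (Güler [7]) and for alternating projections (Hundal [8]). Bauschke and Tung [9] recently showed that it can fail even for Cesàro means of firmly nonexpansive iterates. All these examples are nonlinear. For odd operators, and in particular for linear ones, the proximal point method with constant steps does converge strongly [10, 11]; see also Baillon [12] for ergodic means and Bruck [13] for even convex functions. Those theorems tolerate summable errors, but the errors allowed by (2) need not be summable. Strong convergence can also be forced by adding a second projection [14], which changes the method.

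We show that, for odd mappings, the guarantee of strong convergence depends on the line search. Put

$$\Theta_m=\min_{k\le m}\theta_k(1/m). \tag{3}$$

For the weights of Definition 1 that do not increase with $k$, and for the class of directions in (4) and (A4) below, the exact conditions are as follows.

| Class of Lipschitz mappings | Every run converges strongly if and only if |
|---|---|
| odd monotone, or linear monotone | $\sum_k\Theta_k/k=\infty$ |
| odd cocoercive, or linear cocoercive | $\sum_k\sqrt{\Theta_k}/k=\infty$ |
| gradients of even convex functions | no condition is needed |

Thus **LSA** and the line search of [5] guarantee strong convergence, while **LSB** does not, even for a compact linear operator. We know of no earlier unconstrained linear counterexample for these methods. The positive results include the Dai-Liao-type direction of [5]. The counterexamples use other directions, which have the descent and boundedness properties used in [5], and they take the inertial parameter to be zero.

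Section 2 states the algorithm. Section 3 proves that the conditions are sufficient. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Preliminaries and Algorithm

**Definition 1.** A *weight sequence* consists of nondecreasing functions $\theta_k:[0,\infty)\to[0,\infty)$ such that, for some $c_0>0$,

$$\theta_k(r)\ge c_0\min\{1,r\},\qquad \sup_k\theta_k(r)<\infty\qquad\forall r\ge0.$$

It is *decreasing* if $\theta_{k+1}\le\theta_k$ on $[0,1]$ for all $k$.

The numbers $\Theta_m$ in (3) are positive and nonincreasing. For a decreasing weight sequence, $\Theta_m=\theta_m(1/m)$.

**Lemma 1.** [15] *Let $\Gamma\subset H$ be nonempty. Suppose that $\|x_k-z\|$ converges for every $z\in\Gamma$, and that every weak sequential cluster point of $\{x_k\}$ lies in $\Gamma$. Then $\{x_k\}$ converges weakly to a point of $\Gamma$.*

For $\tau>0$ and a function $f$ on $[0,\infty)$, define the forward average

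$$\bar f(r)=\frac1\tau\int_r^\infty e^{-(r'-r)/\tau}f(r')\,dr'.$$

**Lemma 2.** [16] *If $0\le f\in L^2(0,\infty)$, then $f^*(r)=\sup_{\tau>0}\bar f(r)$ belongs to $L^2(0,\infty)$.*

This is the Hardy-Littlewood maximal theorem, because $\bar f(r)$ is a mixture of the mean values of $f$ over intervals $[r,r+v]$.

### 2.1. Search Directions

We allow any direction satisfying the descent identity of [5, Lemma 4],

$$\langle F(t_k),d_k\rangle=-\|F(t_k)\|^2. \tag{4}$$

It implies $\|d_k\|\ge\|F(t_k)\|$. The Dai-Liao-type direction of [5] starts from the negative residual and continues with

$$d_k=-F(t_k)+\delta_kP_ks_{k-1},\qquad 0\le\delta_k\le\frac{\|F(t_k)\|^2+\|F(t_k)\|\|s_{k-1}\|}{\|d_{k-1}\|^2}. \tag{5}$$

Here $s_{k-1}=\alpha_{k-1}d_{k-1}$, and $P_k$ is the orthogonal projector onto $F(t_k)^\perp$. The bound on $\delta_k$ follows from formulas (10) and (38) of [5], where all step lengths are at most one. We use nothing else about $\delta_k$.

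**Algorithm 1.** *Inertial derivative-free projection algorithm*

**Initialization.** Choose $x_1=x_0\in H$, $\kappa>0$, $\gamma>0$, $\rho\in(0,1)$, $\varrho\in(0,2)$, $\beta\in[0,1)$, a summable sequence $\epsilon_k>0$ and a weight sequence. Set $k=1$.

**Step 1.** Put $t_k=x_k+\beta_k(x_k-x_{k-1})$, where $\beta_k=\min\{\beta,\epsilon_k/\|x_k-x_{k-1}\|\}$, and $\beta_k=\beta$ if $x_k=x_{k-1}$. Stop if $F(t_k)=0$.

**Step 2.** Choose $d_k$ satisfying (4).

**Step 3.** Let $\alpha_k$ be the first of $\kappa,\kappa\rho,\kappa\rho^2,\dots$ that satisfies (2), and put $w_k=t_k+\alpha_kd_k$. Stop if $F(w_k)=0$.

**Step 4.** Put
$$x_{k+1}=t_k-\varrho\psi_kF(w_k),\qquad \psi_k=\frac{\langle F(w_k),t_k-w_k\rangle}{\|F(w_k)\|^2}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 1.** A run that stops has solved (1), so we consider only infinite runs. Write

$$g_k=F(w_k),\qquad s_k=w_k-t_k,\qquad h_k=\varrho\psi_k,\qquad \vartheta_k=\theta_k(\|g_k\|).$$

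Then $\|t_k-x_k\|\le\epsilon_k$, and

$$h_k\|g_k\|^2=-\varrho\langle g_k,s_k\rangle\ge\varrho\gamma\vartheta_k\|s_k\|^2>0,\qquad h_k\|g_k\|\le2\|s_k\|. \tag{6}$$

For every $z\in H$, expanding the square gives

$$\|x_{k+1}-z\|^2=\|t_k-z\|^2-2h_k\langle g_k,w_k-z\rangle-\frac{2-\varrho}{\varrho}h_k^2\|g_k\|^2. \tag{7}$$

## 3. Convergence Analysis

We use the following assumptions.

(A1) The solution set $\Gamma$ of (1) is nonempty.

(A2) $F$ is monotone on $H$.

(A3) $F$ is $L$-Lipschitz on $H$.

(A4) There is $M$ such that, for each $k$, either $\|d_k\|\le M\|F(t_k)\|$ or $\|F(t_k)\|+\|s_k\|\le M\epsilon_k$.

The second alternative in (A4) is there to include (5) in the presence of inertia. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 3.** *Assume (A2), (A3) and $\kappa\le1$. The directions (5) satisfy (4). They satisfy (A4) if $\beta=0$, or if all weights are bounded below by some $\theta_{\min}>0$.*

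*Proof.* Identity (4) is immediate. Since $\|s_{k-1}\|\le\|d_{k-1}\|$, relations (5), (6) and (A3) give

$$\|d_k\|\le2\|F(t_k)\|+\frac{\|F(t_k)\|^2}{\|d_{k-1}\|},\qquad \|F(t_k)\|\le(1+2L)\|d_{k-1}\|+L\|t_k-x_k\|.$$

If $\|F(t_k)\|\ge2L\|t_k-x_k\|$, which always holds when $\beta=0$, it follows that $\|d_k\|\le(4+4L)\|F(t_k)\|$. Otherwise $\|F(t_k)\|\le2L\epsilon_k$. In that case (6), monotonicity and (4) give

$$\gamma\theta_{\min}\|s_k\|^2\le-\langle g_k,s_k\rangle\le-\langle F(t_k),s_k\rangle\le\|F(t_k)\|^2,$$

and the second alternative holds. ∎

**Lemma 4.** *Assume (A1)-(A4). The line search is well defined, and $\{x_k\}$ converges weakly to a solution. For every $z\in\Gamma$, the sequence $\|x_k-z\|$ converges, and*

$$\sum_k h_k\langle g_k,w_k-z\rangle<\infty,\qquad \sum_k\big(\|s_k\|^4+\|g_k\|^4\big)<\infty,\qquad \sum_k h_k\vartheta_k\big(\|s_k\|^2+\|g_k\|^2\big)<\infty. \tag{8}$$

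*Proof.* By (4) and (A3), the left side of (2) is at least $\|F(t_k)\|^2-L\alpha\|d_k\|^2$. So if $\hat\theta$ bounds the weights at the trial points, (2) holds whenever

$$\alpha\le\frac{\|F(t_k)\|^2}{(L+\gamma\hat\theta)\|d_k\|^2}. \tag{9}$$

By (7) and monotonicity, $\|x_{k+1}-z\|\le\|x_k-z\|+\epsilon_k$. Hence $\|x_k-z\|$ converges. Summing (7) gives the first bound in (8), and also $\sum h_k^2\|g_k\|^2<\infty$.

Consider the indices with $\|d_k\|\le M\|F(t_k)\|$. Their trial points lie in a bounded set, so (9) bounds their step lengths away from zero. Therefore $\|F(t_k)\|\le C\|s_k\|$, and so $\|g_k\|\le C\|s_k\|$. Since $g_k$ is bounded, we also have $\vartheta_k\ge c\|g_k\|$. By (6),

$$\|s_k\|^4\le Ch_k^2\|g_k\|^2,\qquad h_k\vartheta_k\|s_k\|^2\le Ch_k^2\|g_k\|^2.$$

At the remaining indices, $\|s_k\|$, $\|g_k\|$ and $h_k\|g_k\|$ are $O(\epsilon_k)$, the weights $\vartheta_k$ are bounded, and the second displayed inequality still holds. This proves (8).

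In particular $g_k\to0$ and $w_k-x_k\to0$. If $\hat x$ is a weak sequential cluster point, passing to the limit in $\langle F(y)-g_k,y-w_k\rangle\ge0$ gives $\langle F(y),y-\hat x\rangle\ge0$ for all $y$. Taking $y=\hat x-aF(\hat x)$ with $a\downarrow0$ gives $F(\hat x)=0$. Lemma 1 now applies. ∎

For the rest of this section $F$ is odd, so $0\in\Gamma$. Let $x^*$ be the weak limit, and put

$$\ell=\lim\|x_k\|,\qquad q_k=\langle g_k,w_k\rangle\ge0.$$

Convergence is strong unless $\ell>\|x^*\|$. By Lemma 4, for every $\delta\in(0,1)$ there is $k_0$ such that

$$\sum_{k\ge k_0}(\epsilon_k+h_kq_k)\le\delta,\qquad \langle t_{k_0},x^*\rangle\le\|x^*\|^2+\delta,\qquad \|s_k\|\le\delta,\quad \|t_k\|\ge\ell-\delta\quad(k\ge k_0). \tag{10}$$

We regard $h_k$ as the duration of step $k$, and set $T_{k_0}=0$ and $T_{k+1}=T_k+h_k$. The next lemma shows that failure of strong convergence forces a definite amount of trial displacement at every large time scale $\tau$.

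**Lemma 5.** *Assume (A2)-(A4), let $F$ be odd, and suppose that $\ell>\|x^*\|$. There are $k_0$ and $c_1>0$ with the following property. For every sufficiently large integer $\tau$ there is $n>k_0$ such that*

$$\vartheta_k\ge\Theta_{\tau^5}\quad(k_0\le k<n),\qquad \int_{\{r\ge0:\ \tau\bar G(r)\ge c_1\}}\bar S(r)\,dr\ge c_1\tau. \tag{11}$$

*Here $G=\|g_k\|$ and $S=\|s_k\|$ on $[T_k,T_{k+1})$ for $k_0\le k<n$, and $G=S=0$ on $[T_n,\infty)$.*

*Proof.* Fix $\|x^*\|<\ell_1<\ell_2<\ell$. Take a small $\delta$, and $k_0$ as in (10). The constants $C$ in this proof do not depend on $\delta$ or $\tau$.

Let $n$ be the first index $n\ge k_0$ with $\|g_n\|\le\delta/\tau$. Since no $g_k$ vanishes, $n\to\infty$ as $\tau\to\infty$. By (8), $(n-k_0)(\delta/\tau)^4\le C$. For large $\tau$ we thus have $n\le\tau^5$ and $\delta/\tau\ge\tau^{-5}$. This gives the first part of (11).

*Interpolation.* Write $T=T_n$. Let $I_k=[T_k,T_{k+1})$ for $k_0\le k<n$, and $I_n=[T,\infty)$. For $r\in I_k$ put

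$$w(r)=w_k,\quad g(r)=g_k,\quad q(r)=q_k,\quad x(r)=t_k-(r-T_k)g_k,\quad s(r)=w(r)-x(r).$$

Then $x=y+e$, where $y(r)=t_{k_0}-\int_0^rg$ and $e$ collects the inertial jumps. The total variation of $e$, and hence of $\bar e$, is at most $\delta$. By (6) and (10),

$$\|s(r)\|\le3S(r)\le3\delta\quad(r<T),\qquad \|s(r)\|\le\delta+\delta(r-T)/\tau\quad(r\ge T). \tag{12}$$

We have $\bar y'=-\bar g$ and $\tau\bar y'=\bar y-y$. Consequently, on $[0,T]$,

$$\|\bar w-\bar x\|\le4\delta,\qquad \|\tau\bar g-(x-\bar x)\|\le\delta,\qquad \|\bar x\|+\tau\|\bar g\|\le C. \tag{13}$$

Oddness and monotonicity give $\langle g(r')+g(r''),w(r')+w(r'')\rangle\ge0$. Averaging in both variables, we obtain

$$-\langle\bar g,\bar w\rangle\le\bar q. \tag{14}$$

For $f\ge0$, both $\tau\bar f(0)$ and $\int_0^T\bar f$ are at most $\int_0^Tf+\tau\bar f(T)$; the second bound follows from Fubini's theorem. Apply this to $q$, noting that $\tau q_n\le C\delta$, and to the part of $\|s\|$ supported on $[T,\infty)$. With (12), this gives

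$$\tau\bar q(0)+\int_0^T\bar q\le C\delta,\qquad \int_0^{T'}\|\bar s\|\le3\int_0^{T'}\bar S+2\delta\tau\quad(0\le T'\le T). \tag{15}$$

*The values of $\bar x$ at $0$ and $T$.* Multiply (14) at $r=0$ by $\tau$, and use (13) and (15). We get

$$\|\bar x(0)\|^2\le\langle t_{k_0},\bar w(0)\rangle+C\delta.$$

The vector $\bar w(0)$ is a convex combination of $w_{k_0},\dots,w_n$ in which each $k<n$ has coefficient at most $h_k/\tau$. It therefore tends weakly to $x^*$ as $\tau\to\infty$. By (10), $\|\bar x(0)\|<\ell_1$ when $\delta$ is small and $\tau$ is large. At the other end, $\bar x(T)=t_n-\tau g_n$, so $\|\bar x(T)\|\ge\ell-2\delta>\ell_2$.

*The crossing.* Let $T'\le T$ be the first time at which $\|\bar x\|=\ell_2$. On $[0,T']$ we have $\|x\|\ge\ell-3\delta$. So (13) gives, for small $\delta$,

$$\tau\bar G\ge\tau\|\bar g\|-\delta\ge\ell-\ell_2-5\delta\ge(\ell-\ell_2)/2.$$

The function $\bar x$ is absolutely continuous, with $\bar x'=-\bar g+\bar e'$ and $\bar x=\bar w-\bar s$. By (13)-(15),

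$$\frac{\ell_2^2-\ell_1^2}{2}\le\int_0^{T'}\big(\bar q+\|\bar g\|\|\bar s\|+C\|\bar e'\|\big)\le C\delta+\frac C\tau\int_0^{T'}\bar S.$$

Fixing $\delta$ small enough proves the second part of (11). ∎

**Theorem 1.** *Let $F$ be odd and assume (A2)-(A4). The sequence $\{x_k\}$ converges strongly to a solution of (1) in each of the following cases:*

*(i) $\sum_k\Theta_k/k=\infty$;*

*(ii) $F$ is cocoercive and $\sum_k\sqrt{\Theta_k}/k=\infty$;*

*(iii) $F$ is the gradient of an even convex function.*

*Proof.* Put $p=1$ in case (i) and $p=1/2$ in case (ii). Suppose that $\ell>\|x^*\|$, and take $k_0$ and $c_1$ from Lemma 5. For $k\ge k_0$ and $r\in[T_k,T_{k+1})$ define

$$U(r)=\vartheta_k^{\,p-1/2}\|g_k\|,\qquad V(r)=\vartheta_k^{1/2}\|s_k\|,$$

and let both functions vanish elsewhere. They belong to $L^2(0,\infty)$ by (8). For $U$ in case (ii), we use $\|g_k\|^2\le Cq_k$.

For large $i$, take $\tau=2^i$ and put $b_i=2^{-i}\Theta_{32^i}^{\,p-1/2}$. The first part of (11) gives $U^*\ge\Theta_{32^i}^{\,p-1/2}\bar G$ and $V^*\ge\Theta_{32^i}^{1/2}\bar S$. The second part then gives

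$$c_1\Theta_{32^i}^{\,p}\le b_i\int_{\{U^*\ge c_1b_i\}}V^*.$$

Since $b_{i+1}\le b_i/2$, the sum of those $b_i$ with $c_1b_i\le U^*(r)$ is at most $2U^*(r)/c_1$. Summing over all large $i$ and using Lemma 2, we obtain

$$c_1\sum_i\Theta_{32^i}^{\,p}\le\frac2{c_1}\int_0^\infty U^*V^*<\infty.$$

As $\Theta_k$ is nonincreasing, this implies $\sum_k\Theta_k^p/k<\infty$, a contradiction.

For (iii) we adapt the argument of Bruck [13]. Let $F=\nabla f$. Then $0<f(w_k)-f(0)\le q_k\to0$. Hence there are infinitely many $n$ with $f(w_n)\le f(w_k)$ for all $k\le n$. For such $k$ and $n$,

$$f(w_k)\ge f(-w_n)\ge f(w_k)-\langle g_k,w_n+w_k\rangle,$$

so $-\langle g_k,w_n\rangle\le q_k$. Multiply by $h_k$ and sum over $k_0\le k<n$, with $k_0$ as in (10). This gives $\langle t_n-t_{k_0},w_n\rangle\le C\delta$. Letting $n\to\infty$ yields $\ell^2\le\|x^*\|^2+C\delta$. Since $\delta$ is arbitrary, $\ell=\|x^*\|$. ∎

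**Corollary 1.** *Run the algorithm of [5] in $H$, without constraints and with stopping tolerance zero. For every odd Lipschitz monotone mapping, it either stops at a solution or converges strongly to one.*

*Proof.* Its weights are at least $\min\{1,\eta_1\}$. Apply Lemma 3 and Theorem 1(i). ∎

## 4. Linear Counterexamples

We now show that the series conditions in Theorem 1 cannot be weakened. The iterates will pass through infinitely many coordinates by slow quarter turns, a device familiar from Hundal's example [8]. Here the operator is diagonal, and the search directions produce the turns. One extra real coordinate carries most of the residual at $x_k$ but almost none at $w_k$. This makes the turning part of the direction small relative to $F(x_k)$.

Let $H=\mathbb R\oplus\ell^2(\mathbb N;\mathbb C)$, with the real inner product, and put $\omega_j=2^{-j}$. For $p\in\{1,1/2\}$ and $\mu>0$ define

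$$F(z,u)=(\mu z,Bu),\qquad (Bu)_j=b_ju_j,\qquad b_j=\begin{cases}\mathrm i\,\omega_j,&p=1,\\ \omega_j^2+\mathrm i\,\omega_j,&p=1/2.\end{cases} \tag{16}$$

This operator is linear, compact, normal, injective and monotone. It is cocoercive when $p=1/2$.

Given positive integers $n_j$, we say that $u$ is in *position* $(j,l)$, where $0\le l\le n_j$, if

$$(|u_j|,|u_{j+1}|)=\|u\|\Big(\cos\frac{\pi l}{2n_j},\ \sin\frac{\pi l}{2n_j}\Big).$$

All its other coordinates then vanish. Position $(j,n_j)$ is the same as position $(j+1,0)$.

**Lemma 6.** *There is $C_1$, depending only on $\varrho\kappa$, such that the following holds for all large $j$. Let $u\ne0$ be in position $(j,l)$ with $l<n_j$, and let $0<h\le2\varrho\kappa$. Put*

$$\omega=\omega_j,\qquad U=\|Bu\|,\qquad K=1+\frac1{n_jh\omega^2},$$

*and assume $K\omega\le1$. For each $a\in\mathbb R$ there is a vector $v$, supported on $\{j,j+1\}$ and continuous in $(a,h)$, such that $u^+=u-hB(u+v)$ is in position $(j,l+1)$ and*

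$$\langle Bu,v\rangle=-aU^2,\qquad \|v\|\le C_1(K+|a|)U,\qquad \big|\|Bu^+\|-U\big|\le C_1(K+|a|)h\omega^2U. \tag{17}$$

*Proof.* We work on the coordinates $j$ and $j+1$, where $\|B\|\le2\omega$ and $\|B^{-1}\|\le2/\omega$. In particular $U$ is comparable to $\omega\|u\|$. Put $\varphi=\pi/(2n_j)$, so that $\varphi\le2Kh\omega^2\le2h\omega$.

Let $\tilde u$ be the vector in position $(j,l+1)$ with the same norm and the same complex arguments as $u$, a zero coordinate being given argument zero. Then

$$\|u-\tilde u\|\le\varphi\|u\|,\qquad \langle u,u-\tilde u\rangle=\tfrac12\|u-\tilde u\|^2.$$

Let $R$ multiply coordinate $m$ by $e^{-\mathrm ih\omega_m}$. For real $\xi$ put

$$v=v_0+\frac\xi hB^{-1}R\tilde u,\qquad v_0=\frac1hB^{-1}(I-hB-R)u+\frac1hB^{-1}R(u-\tilde u).$$

Then $u^+=(1-\xi)R\tilde u$, which is in the required position.

Since $\|I-hB-R\|=O(h\omega^2)$, the first term of $v_0$ has norm $O(U)$. The second has norm $O(KU)$. Moreover $\overline{b_m}/b_m=-1+O(\omega)$ and $R=I+O(\omega)$, so

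$$\langle Bu,B^{-1}Ry\rangle=-\langle u,y\rangle+O(\omega\|u\|\|y\|).$$

Taking $y=u-\tilde u$ and then $y=\tilde u$, we get

$$\langle Bu,v_0\rangle=O(U^2)+O(\omega\varphi/h)\|u\|^2=O(U^2),\qquad \langle Bu,B^{-1}R\tilde u\rangle=-(1+O(\omega))\|u\|^2.$$

Hence the first equation in (17) has a unique solution $\xi$. It is continuous in $(a,h)$ and satisfies $|\xi|=O((1+|a|)h\omega^2)$. The bound on $v$ follows. Finally, $R$ is unitary and commutes with $B$, so

$$\big|\|Bu^+\|-U\big|\le\|B((1-\xi)\tilde u-u)\|=O(|\xi|+\varphi)U.\qquad∎$$

**Theorem 2.** *Let the weight sequence be decreasing, let $p\in\{1,1/2\}$, and suppose that $\sum_k\Theta_k^p/k<\infty$. Let $\beta=0$, let the other parameters of Algorithm 1 be arbitrary, and let $0<\eta<1/4$. For a suitable $\mu$, the operator (16) admits an infinite run with*

$$\|x_1\|=1,\qquad \|x_k\|\ge1-\eta\ \text{ for all }k,\qquad \|d_k+F(x_k)\|\le\eta\|F(x_k)\|\ \text{ for all large }k.$$

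*In particular, (A1)-(A4) hold, and $\{x_k\}$ converges weakly but not strongly to the unique solution $0$.*

*Proof.* Put $m_j=2^{\lfloor j/2\rfloor}$ and $\sigma_j=\Theta_{m_j}^p$. Since $\Theta_k$ is nonincreasing, $\sum\sigma_j<\infty$. Choose a positive summable sequence $\sigma_j'$ with $\sigma_j'/\sigma_j\to\infty$, and set $\chi_j=\sum_l(2/3)^{|j-l|}\sigma_l'$. Then

$$\sum_j\chi_j<\infty,\qquad \frac{\sigma_j}{\chi_j}\to0,\qquad \frac23\le\frac{\chi_{j+1}}{\chi_j}\le\frac32,\qquad \frac{\omega_j}{\chi_j}\to0,\qquad \frac{\omega_j^2}{\chi_j^3}\to0. \tag{18}$$

The last two limits follow from $\chi_j\ge c(2/3)^j$. Define

$$n_j=\Big\lceil\frac1{\chi_j\omega_j^2}\Big\rceil\ \text{ if }p=1,\qquad n_j=\Big\lceil\frac{\chi_j}{\omega_j^2}\Big\rceil\ \text{ if }p=\tfrac12.$$

In both cases $n_j\ge2^j$ for large $j$. A large index $j_0$ will be chosen last. The constants below do not depend on $j_0$, $j$ or $k$.

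Start at the unit vector of the complex coordinate $j_0$, and take $m_{j_0}$ steps with $d_k=-F(x_k)$. The iterates stay in that coordinate. By (6), they move a total distance $O(m_{j_0}\omega_{j_0})$, which tends to zero as $j_0\to\infty$. We arrive at a point with $z=0$ and $u$ in position $(j_0,0)$.

The run continues in stages $j=j_0,j_0+1,\dots$. Stage $j$ has $n_j$ steps, each of which advances the position by one. We describe a step from $x=(z,u)$ by giving $s=\kappa d$. We write $g=F(x+s)$, and $w_0$ for the real coordinate of $x+s$. The symbols $\omega$, $U$ and $v$ are as in Lemma 6. The step $x^+=x-hg$ is a step of Algorithm 1, with $\alpha=\kappa$, provided that

$$\langle F(x),s\rangle=-\kappa\|F(x)\|^2,\qquad h\|g\|^2=-\varrho\langle g,s\rangle,\qquad -\langle g,s\rangle\ge\gamma\theta_k(\|g\|)\|s\|^2. \tag{19}$$

Every index $k$ of stage $j$ is at least $m_j$. We will have $\|g\|\le C\omega_j\le1/m_j$, and therefore

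$$\theta_k(\|g\|)\le\sigma_j^{1/p}. \tag{20}$$

Also $\|x\|\le1$ by (7), so $U\le2\omega$.

**Case (i): $p=1$.** Take $\mu<1/\kappa$, to be fixed below, and define $\zeta>0$ by $\mu(1-\kappa\mu)\zeta^2=\kappa$. Put

$$h=\chi_j,\qquad \Phi=\|F(x)\|=(\mu^2z^2+U^2)^{1/2},\qquad y=z-\zeta U.$$

Then $K\le2$ in Lemma 6. We maintain the inequality $|y|\le\zeta U$, which holds initially because $z=0$. It implies $z\ge0$ and $U\le\Phi\le CU$.

*The step.* For $\nu\in[0,\kappa/2]$ put

$$\pi_\nu=\Phi\sqrt{(\kappa-\nu)/\mu},\qquad aU^2=\kappa\Phi^2-\mu z\pi_\nu,\qquad s=(-\pi_\nu,v).$$

The first condition in (19) holds by (17). Since $B$ is skew,

$$-\langle g,s\rangle=\kappa\Phi^2-\langle F(s),s\rangle=\kappa\Phi^2-\mu\pi_\nu^2=\nu\Phi^2.$$

We have $|a|\le C$, so $\|s\|\le CU$ and $\|Bv\|\le C\omega U$. Thus $U/2\le\|g\|\le CU$ for large $j$. The continuous function $\varrho\nu\Phi^2-h\|g\|^2$ of $\nu$ is negative at $0$ and positive at $\kappa/2$. Choose a zero of it. Then the second condition in (19) holds, and $ch\le\nu\le Ch$. The third follows from (20) and $\sigma_j/\chi_j\to0$.

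*The real coordinate.* We have $w_0=z-\pi_\nu=f(z)+O(hU)$, where

$$f(z)=z-\sqrt{\kappa/\mu}\,(\mu^2z^2+U^2)^{1/2}.$$

Here $f(\zeta U)=0$, and $1-\sqrt{\kappa\mu}\le f'\le1$ on $[0,\infty)$. Further, $z^+=z-h\mu w_0$. Since $\omega^2\le h$, (17) gives $|U^+-U|\le Ch^2U$, where $U^+=\|Bu^+\|$. Consequently

$$|w_0|\le|y|+ChU,\qquad |y^+|\le(1-ch)|y|+Ch^2U. \tag{21}$$

The ratio $Y=|y|/U$ therefore satisfies $Y^+\le(1-ch)Y+Ch^2$. For large $j_0$ this preserves $Y\le\zeta$, so the construction continues indefinitely. It also gives $Y\to0$, because $h\to0$ and the sum of $h$ over all steps is infinite.

*The norm.* By convexity of the square, (21) implies $(y^+)^2\le(1-ch)y^2+Ch^3U^2$. Summing over the steps of all stages, we get

$$\sum hy^2\le C\Big(\omega_{j_0}^2+\sum h^3U^2\Big).$$

By (7), one step lowers $\|x\|^2$ by

$$2h\mu w_0^2+\frac{2-\varrho}{\varrho}h^2\|g\|^2\le C(hy^2+h^2U^2).$$

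The total loss is thus at most

$$C\Big(\omega_{j_0}^2+\sum_{j\ge j_0}n_j\chi_j^2\omega_j^2\Big)\le C\Big(\omega_{j_0}^2+\sum_{j\ge j_0}\chi_j\Big).$$

This tends to zero as $j_0\to\infty$.

*The direction.* Along the run, $w_0/U\to0$ and $z/U\to\zeta$. Since $aU^2=\nu\Phi^2-\mu\pi_\nu w_0$, we get $a\to0$, and eventually $\|v\|\le3C_1U$. Now

$$\kappa(d+F(x))=\big(w_0-(1-\kappa\mu)z,\ v+\kappa Bu\big),\qquad \|F(x)\|\ge\mu z.$$

Hence

$$\limsup_k\frac{\|d_k+F(x_k)\|}{\|F(x_k)\|}\le\frac1{\kappa\mu}\Big(1-\kappa\mu+\frac{3C_1+\kappa}\zeta\Big).$$

The right side tends to zero as $\mu\uparrow1/\kappa$. Fix $\mu$ so that it is less than $\eta$, and then choose $j_0$ large.

**Case (ii): $p=1/2$.** Take $\mu=1/\kappa$ and a constant $\Lambda\ge1$, to be fixed below. Put $Z_{j_0}=0$, and $Z_j=\Lambda\omega_j/\chi_j$ for $j>j_0$. We prescribe that, during stage $j$, the coordinate $z$ moves from $Z_j$ to $Z_{j+1}$ in $n_j$ equal increments. By (18),

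$$0\le z\le\frac{\Lambda\omega}{\chi_j},\qquad |z^+-z|\le\frac{\Lambda\omega^3}{\chi_j^2},\qquad\text{and}\qquad z\ge\frac{\Lambda\omega}{3\chi_j}\ \text{ if }j>j_0. \tag{22}$$

We maintain $\|u\|\ge1/2$, so that $\omega/4\le U\le2\omega$.

*The step.* For $h\in[\varrho\kappa/2,2\varrho\kappa]$ put

$$w_0=\frac{z-z^+}{h\mu},\qquad aU^2=\kappa U^2+\mu zw_0,\qquad s=(w_0-z,v).$$

Lemma 6 applies for large $j$, since $K=O(1/\chi_j)$ and $\omega/\chi_j\to0$. The first condition in (19) holds because $\kappa\mu=1$.

The following estimates hold as $j\to\infty$, uniformly in $h$ and in the step. By (18) and (22), $w_0=o(U)$ and $zw_0=o(U^2)$, so $a=\kappa+o(1)$. By (17), $\|v\|=O(U/\chi_j)$. Hence $\|Bv\|=o(U)$ and $0\le\langle Bv,v\rangle\le\omega^2\|v\|^2=o(U^2)$. It follows that

$$\|g\|^2=(1+o(1))U^2,\qquad -\langle g,s\rangle=\mu w_0(z-w_0)+aU^2-\langle Bv,v\rangle=(\kappa+o(1))U^2.$$

The intermediate value theorem now gives an $h$ in the chosen interval that satisfies the second condition in (19). The third holds because, by (18), (20) and (22),

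$$\theta_k(\|g\|)\|s\|^2\le C(\sigma_j/\chi_j)^2U^2=o(U^2).$$

*The norm.* We have $\langle g,x+s\rangle\le\mu w_0^2+\omega^2\|u+v\|^2\le C\omega^2$. By (7), each step lowers $\|x\|^2$ by at most $C\omega^2$. Stage $j$ therefore lowers it by at most $C\chi_j$. For large $j_0$ the total loss is as small as we wish, and so is $z$. This preserves $\|u\|\ge1/2$ and gives $\|x\|\ge1-\eta$.

*The direction.* For large $j$,

$$\kappa\|d+F(x)\|\le|w_0|+\|v\|+\kappa U\le C_2\,\omega/\chi_j,$$

where $C_2$ does not depend on $\Lambda$. Also $\kappa\|F(x)\|\ge z\ge\Lambda\omega/(3\chi_j)$ for $j>j_0$. Fix $\Lambda\ge3C_2/\eta$, and then choose $j_0$ large.

In both cases $\|d_k\|/\|F(x_k)\|$ is bounded, so (A4) holds. Lemma 4 gives weak convergence to $0$. ∎

**Theorem 3.** *Let $H$ be infinite-dimensional. Fix $\kappa,\gamma,\rho,\varrho$ and a decreasing weight sequence. The following are equivalent.*

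*(a) For every odd Lipschitz monotone mapping and all inertial parameters, every infinite run of Algorithm 1 satisfying (A4) converges strongly.*

*(b) For every bounded linear monotone operator, every infinite run with $\beta=0$ and $\sup_k\|d_k\|/\|F(x_k)\|<\infty$ converges strongly.*

*(c) $\sum_k\Theta_k/k=\infty$.*

*The equivalence also holds with "cocoercive" in place of "monotone" and $\sqrt{\Theta_k}$ in place of $\Theta_k$.*

*Proof.* Theorem 1 shows that (c) implies (a), and (a) clearly implies (b). If (c) fails, embed the example of Theorem 2 in $H$ and extend the operator by zero on the orthogonal complement. Then (b) fails. ∎

**Remark 2.** For **NLS** with nonincreasing $\lambda_k$, we have $\Theta_k=\lambda_k+(1-\lambda_k)/k$. The two conditions become

$$\sum_k\frac{\lambda_k}k=\infty\qquad\text{and}\qquad\sum_k\frac{\sqrt{\lambda_k}}k=\infty.$$

For $\lambda_k=(\ln(k+2))^{-a}$ with $a\ge0$, they hold exactly when $a\le1$ and $a\le2$, respectively. Both conditions fail for **LSB**, and for every power weight $r^a$ with $0<a\le1$.

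**Remark 3.** The examples also have a finite-dimensional meaning. The run up to the end of stage $j$ lies in an invariant subspace of real dimension $2j+3$, and it keeps the error at least $1-\eta$ for at least $2^j$ iterations. From the same starting point, the choice $d_k=-F(x_k)$ stays in one fixed plane, where it converges at a speed independent of $j$.

## 5. Conclusion

For unconstrained odd Lipschitz monotone equations, the method of [5] converges strongly in every Hilbert space. Over the class of directions considered here, the positive lower bound on a decreasing line search weight can be relaxed to $\sum\Theta_k/k=\infty$ and no further, even for linear equations. Cocoercivity changes the exact condition to $\sum\sqrt{\Theta_k}/k=\infty$, and gradients of even convex functions need no condition.

We have not treated convex constraints. We have also not decided whether the particular Dai-Liao-type direction of [5], combined with **LSB**, can fail to converge strongly on a linear equation.
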